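# Best-Arm Identification in Linear Bandits at the Oracle Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-confidence identification of the best of $K$ arms in a $d$-dimensional linear bandit. The benchmark is the complexity $H$ of the oracle allocation of Soare, Lazaric and Munos. Their adaptive algorithm and its successors RAGE and Peace lose a factor $\log(1/\Delta_{\min})$ against it. We remove this factor: when the gaps are bounded, $O\big(H(\min\{d,\log K\}+\log(1/\delta)+\log\log H)\big)$ samples suffice, in expectation and with probability $1-\delta$. Another tuning of the same algorithm attains the optimal leading term $2H\log(1/\delta)$, with a finite-confidence remainder that is also linear in $H$. The main tool is an inequality relating the oracle designs of any three instances. Finally, we prove that the same factor cannot be removed from the Gaussian-width bound of Peace, up to doubly logarithmic terms.

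## 1 Introduction

In a linear bandit, the arms that best separate two near-optimal candidates may themselves be far from optimal. Soare, Lazaric and Munos [1] captured this with an oracle that knows the parameter and selects the best static design. The oracle needs $N^*$ samples, of order $H\log(KH/\delta)$. The main theorem of [1] bounds the cost of an adaptive algorithm by roughly $\max\{M^*,N^*\}\,L$, where $L=\log(1/\Delta_{\min})$ and $M^*$ is the cost of discarding irrelevant directions.

Later work removed $M^*$ and refined the union bound over arms, but kept the factor $L$. The table gives the guarantees for unit noise and bounded gaps, up to constants. The quantity $\gamma$ is a squared Gaussian width, at most of order $H\min\{d,\log K\}$.

| Algorithm | Sample complexity |
|---|---|
| $\mathcal{XY}$-Adaptive [1] | roughly $\max\{M^*,N^*\}\,L$ |
| Chen et al. [2] (combinatorial case) | $H\log(1/\delta)+HL\log(KL)$ |
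| RAGE [3] | $HL\log(KL/\delta)$ |
| Peace [4] | $L\big(\gamma+H\log(L/\delta)\big)$ |
| **Theorem 1** | $H\big(\min\{d,\log K\}+\log(1/\delta)+\log\log H\big)$ |

In [4], the gap in $L$ is normalized, and $L$ may be replaced by the logarithm of a ratio of design values. Neither version is controlled by $H$, $d$ and $K$. For example, take the arms $(0,1),(1,0),(1,-\omega)$ and the parameter $(1,1/2)$. Then $H\le16$, while the bounds of [1, 3, 4] diverge as $\omega\downarrow0$.

A second line of work obtains the right coefficient of $\log(1/\delta)$ as $\delta\to0$, either up to a constant [5] or exactly [6, 7]. These analyses do not bound the remaining terms at the oracle rate. The recent results of [8] concern the different problem of minimax identification of an approximately best arm.

The factor $L$ arises because elimination handles one scale of gaps at a time, and its analysis charges up to $H$ to each scale. We instead guess the value of $H$ and treat all scales together. This yields the oracle rate (Theorem 1) and the sharp leading constant (Theorem 2). Theorem 3 shows that no algorithm can do the same for the Gaussian-width benchmark.

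## 2 Preliminaries

**The setting.** We use the transductive model of [3]. A finite set of arms $\mathcal X$ spans $\mathbb R^d$, and $\mathcal Z\subset\mathbb R^d$ is a finite set of at least two candidates. The model of [1] is the case $\mathcal Z=\mathcal X$. Pulling $x$ returns $r=x^\top\theta^*+\zeta$, where $\zeta$ is 1-sub-Gaussian given $x$ and the past. In particular, $\zeta$ has conditional mean zero and variance at most one. Other noise levels reduce to this one by rescaling.

We assume that $z^*=\arg\max_{z\in\mathcal Z}z^\top\theta^*$ is unique. We write $\Delta(z)=(z^*-z)^\top\theta^*$, $\Delta_{\min}=\min_{z\ne z^*}\Delta(z)$, and
$$K=\max\{|\mathcal X|,|\mathcal Z|\},\qquad D=\min\{d,\log K\}.$$
No bound on $\theta^*$ is assumed. The letters $C,c$ denote positive universal constants that may change from line to line.

**The problem.** An algorithm is *$\delta$-correct* if, on every instance, it stops after an almost surely finite number $N$ of pulls and returns $z^*$ with probability at least $1-\delta$.

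A *design* $\lambda$ is a distribution on $\mathcal X$ for which $\Lambda_\lambda=\sum_x\lambda(x)xx^\top$ is invertible. Put $\|u\|_\lambda^2=u^\top\Lambda_\lambda u$ and $\|y\|_{\lambda,*}^2=y^\top\Lambda_\lambda^{-1}y$. The complexity, called $H_{\rm LB}$ in [1] and $\rho^*$ in [4], and the squared width are
$$H=\inf_\lambda\max_{z\ne z^*}\frac{\|z^*-z\|_{\lambda,*}^2}{\Delta(z)^2},\qquad \gamma=\inf_\lambda\Big(\mathbb E_{\xi\sim\mathcal N(0,\Lambda_\lambda^{-1})}\max_{z\ne z^*}\frac{(z^*-z)^\top\xi}{\Delta(z)}\Big)^2 .$$
Under standard Gaussian noise, every $\delta$-correct algorithm has $\mathbb EN\ge2H\log(1/(2.4\delta))$; see [6].

**Technical tools.** We use four known facts. For a sequence of arms, let $A=\sum_tx_tx_t^\top$.

**Proposition 1** (Kiefer–Wolfowitz [9]). *A design $\lambda_G$ maximizing $\det\Lambda_\lambda$ satisfies $\max_{x\in\mathcal X}\|x\|^2_{\lambda_G,*}=d$.*

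**Proposition 2** (rounding [10]). *There is a universal $c_0$ such that, for every design $\lambda$, every $\epsilon\in(0,1/2]$ and every integer $n\ge c_0d/\epsilon^2$, some sequence of $n$ arms has $A\succeq(1-\epsilon)n\Lambda_\lambda$.*

**Proposition 3** (least squares). *Let $\hat\theta$ be the least-squares estimate from a fixed sequence with $A$ invertible. For $\beta\in(0,1)$, let $w(\beta)=4\sqrt{D+\log(1/\beta)}$.*

*(a) For fixed $y\neq0$, $\mathbb P\big(y^\top(\hat\theta-\theta^*)\ge\|y\|_{A^{-1}}\sqrt{2\log(1/\beta)}\big)\le\beta$.*

*(b) Fix a set of at most $K$ vectors. With probability at least $1-\beta$, every $y$ in the set satisfies $|y^\top(\hat\theta-\theta^*)|\le w(\beta)\|y\|_{A^{-1}}$. If $\log K>d$, this holds for all $y\in\mathbb R^d$, that is, $\|\hat\theta-\theta^*\|_A\le w(\beta)$.*

Part (a) is the sub-Gaussian tail bound. Part (b) follows by a union bound over $2K$ signed vectors if $\log K\le d$, and over a $1/2$-net of the sphere with at most $5^d$ points otherwise.

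**Proposition 4** (nets [11]). *Let $V\subset\mathbb R^d$ be an ellipsoid and $v\in(0,1)$. There is a set of at most $Cd^2v^{-1}\log(2/v)$ points of $V$ that meets every ellipsoid $E\subseteq V$ with $\operatorname{vol}E\ge v\operatorname{vol}V$.*

This is the $\varepsilon$-net theorem for the uniform measure on $V$, since ellipsoids have VC dimension $O(d^2)$.

## 3 The Geometry of Instances with Bounded Complexity

**Margins.** Let $\mathrm{Alt}(z)=\{\theta:(z-z')^\top\theta\le0\text{ for some }z'\in\mathcal Z\setminus\{z\}\}$. Define the *margin*
$$\mu(z,\theta,\lambda)=\min_{\theta'\in\mathrm{Alt}(z)}\|\theta-\theta'\|_\lambda=\min_{z'\ne z}\frac{\big((z-z')^\top\theta\big)_+}{\|z-z'\|_{\lambda,*}}.\tag{1}$$
Then $H^{-1/2}=\sup_\lambda\mu(z^*,\theta^*,\lambda)$. Thus $\mu(z,\theta,\lambda)\ge B^{-1/2}$ says that $z$ is best for $\theta$, and that $\lambda$ witnesses a complexity of at most $B$.

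**Lemma 1.** *For each $z$ and $B>0$, the set of pairs $(\theta,\lambda)$ with $\mu(z,\theta,\lambda)\ge B^{-1/2}$ is convex.*

**Three instances.** An oracle design separates its own instance from every instance with a different answer. A learner, however, will usually be playing the oracle design of a wrong instance. The next lemma shows that such designs are still informative.

**Lemma 2.** *Suppose $\mu(z_i,\theta_i,\lambda_i)\ge B^{-1/2}$ for $i=1,2,3$, where $z_1,z_2,z_3$ are not all equal. Then some permutation $(i,j,k)$ of $(1,2,3)$ satisfies*
$$\|\theta_i-\theta_j\|^2_{\lambda_k}\ge\frac1{4B}.$$

The sizes of the gaps play no role here. Averaging over random triples gives one design that is informative for a whole distribution of candidates.

**Lemma 3.** *Let $p$ be a distribution on $\mathcal Z$ with $\max_zp_z\le1/2$. Suppose $\mu(z,\theta_z,\lambda_z)\ge B^{-1/2}$ for all $z$ in its support. With $\bar\theta=\sum_zp_z\theta_z$ and $\bar\lambda=\sum_zp_z\lambda_z$,*
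$$\sum_zp_z\|\theta_z-\bar\theta\|^2_{\bar\lambda}\ge\frac1{32B}.$$

## 4 An Allocation Strategy for a Given Complexity

Fix $\epsilon\in(0,1/10]$. The routine $\mathsf{Propose}(B,\beta)$ takes a guess $B$ of the complexity and a failure probability $\beta\in(0,1)$. It returns either nothing or a pair $(\hat z,\hat\lambda)$. We call the pair *good* if
$$\mu(\hat z,\theta^*,\hat\lambda)\ge(1-4\epsilon)B^{-1/2}.$$
In particular, a good pair has $\hat z=z^*$.

We describe the routine for $B\ge d/\epsilon$. For smaller $B$, it multiplies all rewards by $\sqrt{\epsilon B/d}$ and runs with the guess $d/\epsilon$.

**Scores.** Let $\psi(u)=\max\{-1,\min\{u,1\}\}$ and $\phi_\eta(g,v)=\psi(\eta g)+\eta^2v$. The routine adds such increments to scores. The truncation is in the style of Catoni [12].

**Lemma 4.** *If $\eta>0$, $\mathbb Eg^2\le v$ and $\eta^2v\le1$, then*
$$\mathbb Ee^{-\phi_\eta(g,v)}\le e^{-\eta\mathbb Eg},\qquad \mathbb Ee^{\phi_\eta(g,v)}\le1+\eta\,\mathbb Eg+7\eta^2v .$$

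**Step 0: localization.** Pull $n_0=\lceil\max\{8Bw(\beta)^2,4c_0d\}\rceil$ arms with $A\succeq n_0\Lambda_{\lambda_G}/2$, and compute the least-squares estimate $\hat\theta_0$. Define
$$\|u\|_\circ=\begin{cases}\max_{x\in\mathcal X}|x^\top u|&\text{if }\log K\le d,\\ \sqrt{\epsilon B}\,\|u\|_{\lambda_G}&\text{if }\log K>d.\end{cases}$$
Let $U$ and $V$ be the closed $\|\cdot\|_\circ$-balls around $\hat\theta_0$ of radii $1/2$ and $3/2$. Let $\mathcal D_\epsilon$ be the set of designs $(1-\epsilon)\nu+\epsilon\lambda_G$, where $\nu$ is any distribution on $\mathcal X$. Set
$$\Theta_z=\{\theta\in U:\mu(z,\theta,\lambda)\ge B^{-1/2}\text{ for some }\lambda\in\mathcal D_\epsilon\},\qquad\mathcal Z_B=\{z:\Theta_z\ne\emptyset\}.$$
Each $\Theta_z$ is compact, and it is convex by Lemma 1.

If $\log K\le d$, put $Q=K$. Otherwise, let $\mathcal P\subset V$ be the net of Proposition 4 for $v=(\epsilon^{3/2}/3)^d$, and let $Q\ge2$ be the bound on its size given there. In both cases $\log Q\le CD\log(1/\epsilon)$.

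**Step 1: finding a candidate.** If $\mathcal Z_B$ is empty, return nothing. If it has one element, call it $\hat z$ and go to Step 2. Otherwise, set $W_z=0$ for $z\in\mathcal Z_B$ and $\eta_1=1/28$. Repeat the following $T_1=\lceil3584\,B\log(Q/\beta)\rceil$ times.

1. Let $\Phi=\sum_{\{z,z'\}}e^{(W_z+W_{z'})/2}$, summed over unordered pairs of distinct elements of $\mathcal Z_B$. Let $p_z=(2\Phi)^{-1}\sum_{z'\ne z}e^{(W_z+W_{z'})/2}$.
2. Find a saddle point, maximizing over $\lambda\in\mathcal D_\epsilon$ and minimizing over $(\theta_z)\in\prod_z\Theta_z$, of
$$F\big(\lambda,(\theta_z)\big)=\sum_zp_z\|\theta_z-\bar\theta\|_\lambda^2,\qquad\bar\theta=\sum_zp_z\theta_z .$$
3. Pull $x\sim\lambda$ and observe $r$. With $g_z=x^\top(\theta_z-\bar\theta)\,(r-x^\top\theta_z)$, add $\phi_{\eta_1}\big(g_z,\,2\|\theta_z-\bar\theta\|_\lambda^2\big)$ to $W_z$.

Finally, take $\hat z\in\arg\max_zW_z$. Weighting pairs ensures $p_z\le1/2$, as Lemma 3 requires.

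**Step 2: finding a design.** Define a family $\mathcal S$ of at most $Q$ compact convex subsets of $V\cap\mathrm{Alt}(\hat z)$:

- If $\log K\le d$, it consists of the nonempty sets $V\cap\{\theta:(\hat z-z)^\top\theta\le0\}$, for $z\in\mathcal Z\setminus\{\hat z\}$.
- Otherwise, it consists of the singletons of $\mathcal P\cap\mathrm{Alt}(\hat z)$.

If $\mathcal S$ is empty, return $(\hat z,\lambda_G)$. Otherwise, let $I_S(\lambda,\theta)=\min_{\theta'\in S}\|\theta-\theta'\|_\lambda^2$. Set $W_S=0$ for $S\in\mathcal S$, $\eta_2=\epsilon/140$, and $T_2=\lceil B\log(Q/\beta)/(\epsilon\eta_2)\rceil$. For $t=1,\dots,T_2$:

1. Let $q$ be the distribution with $q_S\propto e^{W_S}$.
2. Find a saddle point $(\lambda_t,\theta_t)$ of $G(\lambda,\theta)=\sum_Sq_SI_S(\lambda,\theta)$, maximizing over $\mathcal D_\epsilon$ and minimizing over $\Theta_{\hat z}$. Let $u_S$ be $\theta_t$ minus its $\|\cdot\|_{\lambda_t}$-projection onto $S$.
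3. Pull $x\sim\lambda_t$ and observe $r$. With $h_S=(x^\top u_S)^2+2x^\top u_S\,(r-x^\top\theta_t)$, add $\phi_{\eta_2}\big(-h_S,\,20\|u_S\|^2_{\lambda_t}\big)$ to $W_S$.

If $\max_SW_S\le-(1-2\epsilon)\eta_2T_2/B$, return $\hat z$ and $\hat\lambda=T_2^{-1}\sum_t\lambda_t$. Otherwise return nothing.

Both $F$ and $G$ are continuous and concave–convex on products of compact convex sets, so the saddle points exist. We fix measurable selections of them.

**Lemma 5.** *For every $B>0$, $\mathsf{Propose}(B,\beta)$ uses at most*
$$C\epsilon^{-2}\log(1/\epsilon)\,\max\{B,d/\epsilon\}\,\big(D+\log(1/\beta)\big)$$
*samples. Moreover:*

*(a) it returns a pair that is not good with probability at most $2\beta$;*

*(b) if $H<(1-\epsilon)B$, it returns a good pair with probability at least $1-5\beta$.*

Several ingredients have precedents. Tests between convex hypotheses are built from saddle points in [13]. Measuring progress by a variance over the candidate answers is the idea of the information ratio [14], and pairing exponential weights with an optimized design is that of exploration by optimisation [15]. A learner over the alternatives, as in Step 2, is used in [16, 17]. The new ingredient is Lemma 2, which ties the variance to $H$ with no logarithmic loss.

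## 5 The Adaptive Allocation Strategy

**Algorithm.** We increase the guess geometrically and check each proposal on fresh samples, following the explore-then-verify scheme of [5, 2]. The parameters are $\delta\in(0,1)$ and $0<\beta\le\epsilon\le1/10$. For $k=1,2,\dots$, put
$$B_k=\epsilon d(1+\epsilon)^{k-1},\qquad\beta_k=\frac{\beta}{6k^2},\qquad\delta_k=\frac\delta{4k^2}.$$
Phase $k$ runs as follows.

1. Run $\mathsf{Propose}(B_k,\beta_k)$. If it returns nothing, go to the next phase.
2. Otherwise, pull a sequence of $n_k$ arms with $A\succeq(1-\epsilon)n_k\Lambda_{\hat\lambda}$, where
$$n_k=\bigg\lceil\max\bigg\{\frac{B_k\big(\sqrt{2\log(1/\delta_k)}+w(\beta_k)\big)^2}{(1-\epsilon)(1-4\epsilon)^2},\ \frac{c_0d}{\epsilon^2}\bigg\}\bigg\rceil .$$
Compute $\hat\theta$ from these samples alone.
3. Stop and return $\hat z$ if
$$(\hat z-z)^\top\hat\theta\ge\|\hat z-z\|_{A^{-1}}\sqrt{2\log(1/\delta_k)}\quad\text{for all }z\ne\hat z.\tag{2}$$

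**Sample complexity.** Write $J=\log\log(e+H/d)$.

**Theorem 1.** *With $\epsilon=1/10$ and $\beta=\delta/10$, the algorithm is $\delta$-correct, and*
$$\mathbb P\Big[N\le C(H+d)\big(\min\{d,\log K\}+\log(1/\delta)+J\big)\ \text{ and }\ \hat z=z^*\Big]\ge1-\delta .$$
*The same bound holds for $\mathbb EN$.*

**Theorem 2.** *For any $\epsilon\in(0,1/10]$, the algorithm with $\beta=\epsilon$ is $\delta$-correct, and*
$$\mathbb EN\le2H\log(1/\delta)+C(H+d)\Big(\epsilon\log(1/\delta)+\epsilon^{-6}\big(\min\{d,\log K\}+J\big)\Big).$$
*In particular, $\epsilon=\frac1{10}(\log(e/\delta))^{-1/7}$ gives $\limsup_{\delta\to0}\mathbb EN/\log(1/\delta)\le2H$, which is optimal for Gaussian noise.*

**The additive dimension.** Suppose $\mathcal Z=\mathcal X$, $d\ge2$ and all gaps are at most $2$. Then $H+d$ may be replaced by $H$. Indeed, for a design $\lambda$ with mean $\bar x$ we have $\bar x\bar x^\top\preceq\Lambda_\lambda$, so
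$$\sum_x\lambda(x)\|x-z^*\|^2_{\lambda,*}\ge\sum_x\lambda(x)\|x-\bar x\|^2_{\lambda,*}=d-\|\bar x\|^2_{\lambda,*}\ge d-1 .$$
Hence $H\ge(d-1)/4\ge d/8$. Theorem 1 then gives $N\le CN^*$, which removes both $M^*$ and $L$ from the main theorem of [1]. With large gaps, or with $\mathcal Z\ne\mathcal X$, the term $d$ can dominate $H$.

**The remaining terms.** No term multiplying $H$ can be dropped in general. The term $H\log(1/\delta)$ is needed on every Gaussian instance. An iterated logarithm is needed already for two arms [18]. Instances that require order $H\log K$ samples, for $d\le K\le2^{cd}$, are given in [2, Theorem 1.9].

Particular instances can be easier. For independent arms, the finer gap-entropy characterization is now known [19, 20]. The bound of Peace can be smaller than ours when $\gamma L\ll HD$. Alternating pulls between Peace and our algorithm, each run at confidence $\delta/2$, attains the smaller of the two high-probability bounds up to a constant.

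## 6 The Gaussian-Width Oracle Cannot Be Matched

A static design chosen with knowledge of $\theta^*$, followed by least squares, needs order $\gamma+H\log(1/\delta)$ samples [4]. One might hope to remove the factor $L$ relative to this benchmark too. This is impossible, even in the model of [1].

**Theorem 3.** *Let $m\ge6$ be a multiple of $3$, and let the noise be standard Gaussian. There are a set $\mathcal X=\mathcal Z$ in dimension $d=2^m$, with $\log K\le Cm$, and $2^m$ parameters, each with all gaps at most $2$ and*
$$H\le C4^m,\qquad\gamma\le C4^m\log m,\qquad c\,m\log m\le L\le C\,m\log m,$$
*such that the following holds. For every algorithm, one of these parameters satisfies*
$$\mathbb P\big[N\le m4^m/400\ \text{ and }\ \hat z=z^*\big]\le2^{-m/6}.$$

On this family, every algorithm with error probability at most $1/4$ therefore needs, in expectation on some member, at least
$$c\,(\gamma+H+HJ+d^2)\,\frac{L}{\log^2L}$$
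samples. So the factor $L$ multiplying $\gamma$ in [4] is necessary up to $\log^2L$. Since $H\log K\le Cm4^m$, Theorem 1 is tight on the same family for constant $\delta$.

## 7 Conclusions

When the gaps are bounded, an adaptive learner can match the oracle of [1] up to a universal constant. It can also attain the sharp asymptotic constant with a remainder linear in $H$. The Gaussian-width oracle, in contrast, is out of reach by nearly a factor $\log(1/\Delta_{\min})$.

These results concern sample complexity only. The constants are large, and the proposal routine solves a convex–concave problem before each of its adaptive pulls. A practical implementation remains open, as does an instance-wise description of the $\delta$-independent term.

## References

1. M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. NIPS 2014.
2. L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT 2017.
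3. T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS 2019.
4. J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. NeurIPS 2020.
5. Z. Karnin. Verification based solution for structured MAB problems. NIPS 2016.
6. Y. Jedra, A. Proutiere. Optimal best-arm identification in linear bandits. NeurIPS 2020.
7. R. Degenne, P. Ménard, X. Shang, M. Valko. Gamification of pure exploration for linear bandits. ICML 2020.
8. A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
9. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
10. Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. Math. Program., 2021.
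11. D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987. For general measures: A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.
12. O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.
13. A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. Electron. J. Statist., 2015.
14. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
15. T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. COLT 2020.
16. R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS 2019.
17. Z. Li, K. Jamieson, L. Jain. Optimal exploration is no harder than Thompson sampling. AISTATS 2024.
18. K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. COLT 2014. The lower bound there rests on R. H. Farrell, Ann. Math. Statist., 1964.
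19. P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
20. J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

## Appendix A: Proofs of Lemmas 1–4

**Proof of Lemma 1.** For $y\ne0$, we have $\|y\|_{\lambda,*}^{-2}=\min\{u^\top\Lambda_\lambda u:y^\top u=1\}$, which is positive and concave in $\lambda$. The map $s\mapsto s^{-1/2}$ is convex and decreasing, so $\|y\|_{\lambda,*}$ is convex in $\lambda$. Each constraint $(z-z')^\top\theta\ge B^{-1/2}\|z-z'\|_{\lambda,*}$ therefore defines a convex set of pairs. ∎

**Proof of Lemma 2.** Put
$$\rho_{ij}=\max\{\|z_i-z_j\|_{\lambda_i,*},\ \|z_i-z_j\|_{\lambda_j,*}\}.$$
Choose the pair $\{i,j\}$ with the largest $\rho_{ij}$, and let $k$ be the third index. Then $\rho_{ij}>0$, so $z_i\neq z_j$. Adding the margin conditions of $i$ and $j$ gives
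$$(z_i-z_j)^\top(\theta_i-\theta_j)\ge B^{-1/2}\big(\|z_i-z_j\|_{\lambda_i,*}+\|z_i-z_j\|_{\lambda_j,*}\big)\ge B^{-1/2}\rho_{ij}.$$
The triangle inequality through $z_k$ gives
$$\|z_i-z_j\|_{\lambda_k,*}\le\|z_i-z_k\|_{\lambda_k,*}+\|z_k-z_j\|_{\lambda_k,*}\le\rho_{ik}+\rho_{jk}\le2\rho_{ij}.$$
By Cauchy–Schwarz, $B^{-1/2}\rho_{ij}\le2\rho_{ij}\|\theta_i-\theta_j\|_{\lambda_k}$. ∎

**Proof of Lemma 3.** Draw $z_1,z_2,z_3$ independently from $p$. They are all equal with probability $\sum_zp_z^3\le1/4$. Otherwise Lemma 2 gives
$$\|\theta_{z_1}-\theta_{z_2}\|^2_{\lambda_{z_3}}+\|\theta_{z_1}-\theta_{z_3}\|^2_{\lambda_{z_2}}+\|\theta_{z_2}-\theta_{z_3}\|^2_{\lambda_{z_1}}\ge\frac1{4B}.$$
Since $\|\cdot\|_\lambda^2$ is linear in $\lambda$, each term has expectation $2\sum_zp_z\|\theta_z-\bar\theta\|^2_{\bar\lambda}$. Hence $6\sum_zp_z\|\theta_z-\bar\theta\|^2_{\bar\lambda}\ge3/(16B)$. ∎

**Proof of Lemma 4.** The function $\psi$ is odd, and $e^{\psi(u)}\le1+u+u^2$ for all real $u$. With $s=\eta^2v$, it follows that $\mathbb Ee^{\pm\psi(\eta g)}\le1\pm\eta\mathbb Eg+s$. The first claim follows from $1+a\le e^a$.

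For the second, use $e^s\le1+2s$ and $|\eta\mathbb Eg|\le\sqrt s\le1$:
$$\mathbb Ee^{\phi_\eta(g,v)}\le(1+2s)(1+\eta\mathbb Eg+s)\le1+\eta\mathbb Eg+7s.\qquad∎$$

## Appendix B: Proof of Lemma 5

Multiplying the rewards by $s\le1$ preserves the noise assumption. It multiplies the margins at the true parameter by $s$, and $H$ by $s^{-2}$. For $s=\sqrt{\epsilon B/d}$ we have $d/\epsilon=B/s^2$. It therefore suffices to treat $B\ge d/\epsilon$. The sample bound then follows from the definitions of $n_0$, $T_1$ and $T_2$, together with $\log Q\le CD\log(1/\epsilon)$.

### B.1 Localization

Every $\lambda\in\mathcal D_\epsilon$ has $\Lambda_\lambda\succeq\epsilon\Lambda_{\lambda_G}$. Together with Proposition 1 and $d\le\epsilon B$, this gives, for both definitions of $\|\cdot\|_\circ$,
$$\max_x|x^\top u|\le\|u\|_\circ\le\sqrt{\epsilon B}\,\|u\|_{\lambda_G}\le\sqrt B\,\|u\|_\lambda\qquad(\lambda\in\mathcal D_\epsilon).\tag{3}$$
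We record three properties, valid for all $\lambda\in\mathcal D_\epsilon$.

**(P1)** *The $\|\cdot\|_\lambda$-ball of radius $B^{-1/2}$ around any point of $U$ lies in $V$.* This is immediate from (3).

**(P2)** *If $\log K>d$, every $\|\cdot\|_\lambda$-ball of radius $\epsilon/(2\sqrt B)$ contained in $V$ meets $\mathcal P$.* Here $V$ is a $\|\cdot\|_{\lambda_G}$-ball of radius $3/(2\sqrt{\epsilon B})$. Since $\det\Lambda_\lambda\le\det\Lambda_{\lambda_G}$, the ratio of the volumes is at least $(\epsilon^{3/2}/3)^d$.

**(P3)** *$|\mathcal Z_B|\le Q$.* Only the case $\log K>d$ needs an argument. For $z\in\mathcal Z_B$, take $\theta\in\Theta_z$ and a design $\lambda$ witnessing it. The $\|\cdot\|_\lambda$-ball of radius $\epsilon/(2\sqrt B)$ around $\theta$ avoids $\mathrm{Alt}(z)$. By (P1) and (P2), it contains a point of $\mathcal P$, and $z$ is the unique best candidate at that point. Distinct $z$ therefore give distinct points.

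Next, Proposition 3(b) and $A\succeq n_0\Lambda_{\lambda_G}/2$ give, in both cases and with probability at least $1-\beta$,
$$\|\hat\theta_0-\theta^*\|_\circ\le w(\beta)\sqrt{2\epsilon B/n_0}\le1/2 .$$
**From now on we condition on an outcome of Step 0 with $\theta^*\in U$.** By (3), $|x^\top(\theta-\theta')|$ is at most $1$ for $\theta,\theta'\in U$, and at most $2$ for $\theta\in U$, $\theta'\in V$. We write $\mathbb E_t$ for the expectation given everything before the arm of round $t$ is drawn.

If $H<(1-\epsilon)B$, some design $\nu$ has $\mu(z^*,\theta^*,\nu)^2\ge1/((1-\epsilon)B)$. Replacing $\nu$ by $(1-\epsilon)\nu+\epsilon\lambda_G$ retains at least a fraction $1-\epsilon$ of the squared margin. Thus
$$H<(1-\epsilon)B\quad\Longrightarrow\quad\theta^*\in\Theta_{z^*}.\tag{4}$$

### B.2 Step 1 finds the best candidate

*Claim. If $\theta^*\in\Theta_{z^*}$, then $\hat z=z^*$ with probability at least $1-2\beta$.*

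We may assume $|\mathcal Z_B|\ge2$. Fix a round and its saddle point. Let $\kappa_z=\|\theta_z-\bar\theta\|_\lambda^2\le1$, so that the value of the game is $F=\sum_zp_z\kappa_z$. Then
$$\mathbb E_tg_z=(\theta_z-\bar\theta)^\top\Lambda_\lambda(\theta^*-\theta_z),\qquad\mathbb E_tg_z^2\le2\kappa_z,$$
so Lemma 4 applies to every increment.

*The score of $z^*$ stays high.* The gradient of $F$ with respect to $\theta_z$ is $2p_z\Lambda_\lambda(\theta_z-\bar\theta)$, and $p_z>0$. Since $\theta^*$ lies in the convex set $\Theta_{z^*}$, first-order optimality of $\theta_{z^*}$ gives $\mathbb E_tg_{z^*}\ge0$. By Lemma 4, $e^{-W_{z^*}}$ is a supermartingale. So at the end of the step, $e^{W_{z^*}}\ge\beta$ with probability at least $1-\beta$.

*The potential decreases.* The vector $p$ is a distribution with entries at most $1/2$. The design $\lambda$ maximizes $F(\cdot,(\theta_z))$ over $\mathcal D_\epsilon$, which contains the $p$-mixture of designs witnessing $\theta_z\in\Theta_z$. Lemma 3 therefore gives $F\ge1/(32B)$. Also, $\sum_zp_z(\theta_z-\bar\theta)=0$ implies $\sum_zp_z\mathbb E_tg_z=-F$.

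Let $\phi_z$ be the increment of $W_z$, and let $\Phi'$ be the updated potential. The inequality $e^{(a+b)/2}\le(e^a+e^b)/2$ gives $\Phi'/\Phi\le\sum_zp_ze^{\phi_z}$. By Lemma 4,
$$\mathbb E_t[\Phi'/\Phi]\le1-\eta_1F+14\eta_1^2F=1-\frac F{56}\le1-\frac1{1792B}.$$
By (P3), the final potential has expectation at most $Q^2e^{-T_1/(1792B)}\le\beta^2$. It is therefore below $\beta$ with probability at least $1-\beta$.

If $\hat z\ne z^*$, the pair $\{\hat z,z^*\}$ contributes at least $e^{W_{z^*}}$ to the final potential. This is impossible when both events above hold, which proves the claim.

### B.3 Step 2 certifies a design

Condition also on Step 1. The squared distance $I_S(\lambda_t,\cdot)$ to a convex set is convex and differentiable, with gradient $2\Lambda_{\lambda_t}u_S$ at $\theta_t$. Let $\kappa_S=\|u_S\|^2_{\lambda_t}=I_S(\lambda_t,\theta_t)\le4$. By convexity,
$$\mathbb E_th_S=\kappa_S+2u_S^\top\Lambda_{\lambda_t}(\theta^*-\theta_t)\le I_S(\lambda_t,\theta^*).\tag{5}$$
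Moreover, $h_S=x^\top u_S\,\big(x^\top u_S+2x^\top(\theta^*-\theta_t)+2\zeta\big)$, so $\mathbb E_th_S^2\le(4^2+4)\kappa_S=20\kappa_S$. Lemma 4 applies again. Put $a=\eta_2T_2/B$, so that $\log(Q/\beta)\le\epsilon a$.

*Soundness.* By Lemma 4 and (5), for each $S$ the process
$$\exp\Big(-W_S-\eta_2\sum_{s\le t}I_S(\lambda_s,\theta^*)\Big),$$
with $W_S$ taken after round $t$, is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\beta$,
$$\eta_2\sum_{t\le T_2}I_S(\lambda_t,\theta^*)\ge-W_S-\epsilon a\quad\text{for all }S\in\mathcal S.$$
Suppose this event holds and a pair is returned. The acceptance rule and the concavity of $I_S$ in $\lambda$ give
$$I_S(\hat\lambda,\theta^*)\ge(1-3\epsilon)/B\ge(1-3\epsilon)^2/B\quad\text{for all }S\in\mathcal S.\tag{6}$$
When $\mathcal S$ is empty, (6) holds trivially. In either case $\hat\lambda\in\mathcal D_\epsilon$.

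We show that (6) makes the pair good. Suppose instead that some $\theta'$ and some $z\ne\hat z$ satisfy
$$(\hat z-z)^\top\theta'\le0,\qquad\|\theta'-\theta^*\|_{\hat\lambda}<(1-4\epsilon)/\sqrt B .$$

- If $\log K\le d$, then $\theta'\in V$ by (P1). So $\theta'$ belongs to a member of $\mathcal S$, contradicting (6).
- If $\log K>d$, the half-space $\{\theta:(\hat z-z)^\top\theta\le0\}$ contains a $\|\cdot\|_{\hat\lambda}$-ball of radius $\epsilon/(2\sqrt B)$ with $\theta'$ on its boundary. All points of this ball are at distance less than $(1-3\epsilon)/\sqrt B$ from $\theta^*$. By (P1) and (P2), one of them lies in $\mathcal P\cap\mathrm{Alt}(\hat z)$, again contradicting (6).

Adding the failure probability of Step 0 proves part (a).

*Completeness.* Suppose $\theta^*\in\Theta_{\hat z}$. If $\mathcal S$ is empty, a pair is returned, so assume it is not. Let $G_t=G(\lambda_t,\theta_t)=\sum_Sq_S\kappa_S$.

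Every $S$ lies in $\mathrm{Alt}(\hat z)$, so a design $\lambda$ witnessing $\theta_t\in\Theta_{\hat z}$ has $G(\lambda,\theta_t)\ge1/B$. Hence $G_t\ge1/B$. First-order optimality of $\theta_t$ and the equality in (5) give $\sum_Sq_S\mathbb E_th_S\ge G_t$. By Lemma 4, each round multiplies $\sum_Se^{W_S}$, in conditional expectation, by at most
$$1-\eta_2G_t+140\eta_2^2G_t\le1-(1-\epsilon)\eta_2/B .$$
The final sum has expectation at most $Qe^{-(1-\epsilon)a}\le\beta e^{-(1-2\epsilon)a}$. By Markov's inequality, a pair is returned with probability at least $1-\beta$.

For part (b), use (4) and add the failure probabilities: $\beta$ for Step 0, $2\beta$ for Step 1, and $\beta$ each for soundness and completeness. ∎

## Appendix C: Proofs of Theorem 1 and Theorem 2

**Correctness.** Given the proposal of phase $k$, both $\hat z$ and the test sequence are fixed. If $\hat z\ne z^*$, then (2) with $z=z^*$ forces
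$$(\hat z-z^*)^\top(\hat\theta-\theta^*)\ge\|\hat z-z^*\|_{A^{-1}}\sqrt{2\log(1/\delta_k)}.$$
By Proposition 3(a), this has probability at most $\delta_k$. The total error probability is at most $\sum_k\delta_k\le\delta/2$.

**Stopping.** If the proposal is good, then (1) and the choice of $n_k$ give, for every $y=\hat z-z\neq0$,
$$y^\top\theta^*\ge(1-4\epsilon)\sqrt{(1-\epsilon)n_k/B_k}\;\|y\|_{A^{-1}}\ge\big(\sqrt{2\log(1/\delta_k)}+w(\beta_k)\big)\|y\|_{A^{-1}}.$$
By Proposition 3(b), the test then passes with probability at least $1-\beta_k$.

Let $k^*$ be the least $k$ with $H<(1-\epsilon)B_k$. Conditionally on reaching phase $k$, Lemma 5 gives two facts.

- **(F1)** The test is run and fails with probability at most $3\beta_k$.
- **(F2)** If $k\ge k^*$, the phase ends without stopping with probability at most $6\beta_k\le\beta$.

By (F2), the algorithm stops almost surely. It is therefore $\delta$-correct.

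**Cost of a phase.** Put $\Gamma_k=D+\log(1/\beta_k)$. Since $B_k\ge\epsilon d$, Lemma 5 bounds the cost of the proposal by
$$a_k=C\epsilon^{-4}\log(1/\epsilon)\,B_k\Gamma_k .$$
Using $(s+t)^2\le(1+\epsilon)s^2+2t^2/\epsilon$ and $\log(1/\delta_k)\le\log(1/\delta)+\Gamma_k$, we also have
$$n_k\le b_k=2(1+C\epsilon)B_k\log(1/\delta)+C\epsilon^{-3}B_k\Gamma_k .$$
Because $\Gamma_k\le\Gamma_{k+1}\le\Gamma_k+\log4\le2\Gamma_k$, the ratios $a_{k+1}/a_k$ and $b_{k+1}/b_k$ lie in $[1+\epsilon,3]$.

The minimality of $k^*$ gives $k^*\le C\epsilon^{-2}\log(e+H/d)$. Since $\beta\le\epsilon$, it also gives
$$B_{k^*}\le(1+3\epsilon)H+\epsilon d,\qquad\Gamma_{k^*}\le C\big(D+\log(1/\beta)+J\big).\tag{7}$$

**High probability.** Take $\epsilon=1/10$ and $\beta=\delta/10$. With probability at least $1-\delta/2-\delta/10$, the algorithm stops by phase $k^*$ and is correct. On this event,
$$N\le\sum_{k\le k^*}(a_k+b_k)\le C(a_{k^*}+b_{k^*}).$$
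By (7) and $D\ge\log2$, this is the first claim of Theorem 1.

**Expectation.** Among the phases $k\le k^*$, at most one test passes. By (F1), the expected number of failed tests is at most $\sum_k3\beta_k\le\beta$. By (F2), phase $k^*+i$ is reached with probability at most $\beta^i$. Hence
$$\mathbb EN\le\sum_{k\le k^*}a_k+(1+\beta)b_{k^*}+\sum_{i\ge1}(3\beta)^i(a_{k^*}+b_{k^*})\le\frac C\epsilon a_{k^*}+(1+6\beta)b_{k^*}.$$
Substituting (7) gives
$$\mathbb EN\le2H\log\frac1\delta+C(H+d)\Big(\epsilon\log\frac1\delta+\epsilon^{-5}\log\frac1\epsilon\,\Big(D+\log\frac1\beta+J\Big)\Big).$$
The choice $\epsilon=1/10$, $\beta=\delta/10$ completes Theorem 1. The choice $\beta=\epsilon$ gives Theorem 2, since $\log^2(1/\epsilon)\le C/\epsilon$. ∎

## Appendix D: Proof of Theorem 3

The construction is inspired by the tree instances used for online set cover and noisy binary search. The oracle measures all levels of the correct path at once, whereas a learner must discover the path level by level.

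**The instances.** For a leaf $\ell\in\{\pm1\}^m$, let $\ell|j$ be its prefix of length $j$. The space has a basis vector $e_0$ and a basis vector $e_v$ for each word $v$ of length less than $m$, so $d=2^m$. Put $\alpha=2^{-m}$ and $\omega=1/(10m^2)$. The arms are $e_0/2$ and, for $\ell,s\in\{\pm1\}^m$,
$$z_\ell=e_0+\sum_{j=0}^{m-1}\omega^j\ell_{j+1}e_{\ell|j},\qquad x_{\ell,s}=\sum_{j=0}^{m-1}s_{j+1}e_{\ell|j}.$$
Thus $K\le4^m+2^m+1$. The parameters are
$$\theta_\ell=e_0+\alpha\sum_{j=0}^{m-1}\ell_{j+1}e_{\ell|j}.$$

Under $\theta_\ell$, the best arm is $z_\ell$. If the longest common prefix of $\ell$ and $\ell'\ne\ell$ has length $k$, then
$$\Delta(z_{\ell'})=\alpha\Big(2\omega^k+\sum_{k<j<m}\omega^j\Big).$$
All other arms have gaps in $[1/2,2]$. Hence $\Delta_{\min}=2\alpha\omega^{m-1}$, and $L$ is of order $m\log m$.

**Bounds on $H$ and $\gamma$.** Fix $\ell$, and let $s$ be uniform. Let $\lambda$ be the equal mixture of three distributions:

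- the arm $e_0/2$;
- the arm $x_{\ell,s}$;
- the arm $x_{\ell',s}$, where $k$ is uniform on $\{0,\dots,m-1\}$ and $\ell'$ is a uniform extension of $\ell|k$.

The random signs make $\Lambda_\lambda$ diagonal. Let $\xi\sim\mathcal N(0,\Lambda_\lambda^{-1})$. Then $\xi_0$ has variance $12$, and each $\xi_{\ell|j}$ has variance at most $3$.

For a word $v$ that is not a prefix of $\ell$, let $i(v)\ge1$ be its length minus the length of its longest common prefix with $\ell$. The variance of $\xi_v$ is at most $3m2^{i(v)}$, and at most $m2^i$ words have $i(v)=i$. Summing over these words, $R=\sum_v\omega^{i(v)}|\xi_v|$ satisfies
$$\mathbb ER\le\sum_{i\ge1}\omega^i\,m2^i\sqrt{3m2^i}\le\sum_{i\ge1}(5m^2\omega)^i=1 .$$
For $\ell'\neq\ell$ with a longest common prefix of length $k$,
$$\frac{|(z_\ell-z_{\ell'})^\top\xi|}{\Delta(z_{\ell'})}\le\frac1\alpha\Big(\sum_{j=k}^{m-1}\omega^{j-k}|\xi_{\ell|j}|+R\Big)\le\frac1\alpha\Big(2\max_{j<m}|\xi_{\ell|j}|+R\Big).$$
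The middle expression has expectation at most $C/\alpha$. The last one does not depend on $\ell'$ and has expectation at most $C\sqrt{\log m}/\alpha$.

For all remaining arms, the corresponding ratio is at most $2(m+3)\|\xi\|_\infty$. Its expectation is at most $Cm^22^{m/2}\le C/\alpha$.

It follows that $\gamma\le C4^m\log m$. The standard deviation of a centered Gaussian is $\sqrt{\pi/2}$ times its mean absolute value, so also $H\le C4^m$.

**The lower bound.** Label each arm with a leaf whose path contains all its nonzero tree coordinates, giving $z_\ell$ the label $\ell$. Let the algorithm, once it has stopped, keep pulling the arm it returned.

For $0\le k\le m$, let $\mathbb P_k$ be the joint law of a uniform leaf $\ell$ and the interaction under the truncated parameter
$$\theta_{\ell,k}=e_0+\alpha\sum_{j<k}\ell_{j+1}e_{\ell|j}.$$
Let $E_{k,t}$ be the event that the label of the $t$-th arm has prefix $\ell|k$, and let $f_k(t)=\mathbb P_k(E_{k,t})$.

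Fix $k\le m-3$. Under $\mathbb P_k$, the letters of $\ell$ after the $k$-th are independent of $\ell|k$ and the interaction. Therefore $\mathbb P_k(E_{k+3,t})=f_k(t)/8$.

The means of the $s$-th arm under $\theta_{\ell,k}$ and $\theta_{\ell,k+3}$ differ by at most $3\alpha$, and they coincide outside $E_{k,s}$. Restrict both laws to $\ell$ and the history up to the choice of the $t$-th arm. The chain rule gives
$$\mathrm{KL}(\mathbb P_k\,\|\,\mathbb P_{k+3})\le\frac92\alpha^2\sum_{s<t}f_k(s).$$

For any two laws $P,P'$ and any event $E$, we have $\sqrt{P'(E)}\le\sqrt{P(E)}+h$, where $h^2=\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$. So $P'(E)\le2P(E)+2\,\mathrm{KL}(P\|P')$. Applied to $E_{k+3,t}$, this gives
$$f_{k+3}(t)\le\frac14f_k(t)+9\alpha^2\sum_{s<t}f_k(s).$$
We have $f_0\equiv1$ and $\sum_{s=1}^{t-1}e^{bs}\le e^{bt}/b$ for $b>0$. Induction on $j$, with $b=36\alpha^2$, yields
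$$f_{3j}(t)\le2^{-j}e^{36\alpha^2t}.$$

Take $n=\lfloor m4^m/400\rfloor$. For $m\ge6$ we have $36\alpha^2(n+1)\le(m/6)\log2$. If the algorithm stops by time $n$ and returns $z_\ell$, then $E_{m,n+1}$ occurs. Since $\theta_{\ell,m}=\theta_\ell$, the probability of this, averaged over $\ell$, is at most
$$f_m(n+1)\le2^{-m/3}\,2^{m/6}=2^{-m/6}.$$
At least one leaf $\ell$ therefore satisfies the claimed bound. ∎
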